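\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\F{\mathcal F}
\def\G{\mathcal G}
\def\Q{\mathcal Q}
\def\R{\mathbb R}
\def\P{\mathbb P}
\def\E{\mathbb E}
\def\un{\mathbf 1}

\title{Two-component mixture detection\\ for an arbitrary log-concave benchmark}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
From $n$ independent observations in $\R^d$, we test a given density $g$ against the mixtures $(1-\varepsilon)g+\varepsilon g_\theta$, where $g_\theta$ is an unknown translate of $g$, possibly rescaled along each axis. For Gaussian $g$ and a bounded shift $\mu$, the separation condition is known to be $\varepsilon\|\mu\|\gtrsim d^{1/4}/\sqrt n$. We prove that, for a given $\varepsilon$, this condition is sufficient for \emph{every} log-concave $g$ once $\|\mu\|$ is replaced by the Hellinger distance between $g$ and $g_\theta$. The constant is universal, and no smoothness or boundedness is assumed. For unknown $\varepsilon$ we determine the worst-case rate, which contains an unavoidable iterated logarithm. The proof rests on a reduction valid for any benchmark and any class of contaminants: diluting the alternatives to a proportion $\varepsilon$ multiplies the required sample size by at most $C/\varepsilon^2$.
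\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent random vectors of $\R^d$ with common density $f$, and let $g$ be a known density, called the benchmark. For $\theta=(\mu,\sigma)\in\R^d\times\,]0,\infty[^d$, denote by $g_\theta$ the density of $(\mu_j+\sigma_jY_j)_{j\le d}$, where $Y\sim g$. We write $g_\mu$ when all the $\sigma_j$ equal $1$. We consider the problem
\begin{equation}\label{eq:pb}
H_0: f=g\qquad\text{against}\qquad H_1: f=f_{(\varepsilon,\theta)}:=(1-\varepsilon)g+\varepsilon g_\theta,\quad \varepsilon\in\,]0,1].
\end{equation}

For a Gaussian benchmark on the line, the detection boundary goes back to \cite{Ing,DJ}, and \cite{CJJ} treats unequal variances. General benchmarks are studied in \cite{CW,Kot}, where the boundary is computed for a specified contaminating distribution. In high dimension, the main difficulty is that the direction of the contamination is unknown. Laurent, Marteau and Maugis-Rabusseau \cite{LMM} measured the resulting cost for the standard Gaussian benchmark and bounded shifts: the separation rate for $\varepsilon\|\mu\|$ is $d^{1/4}/\sqrt n$ (see \cite{VAC} for sparse shifts). Among the questions they left open are non-Gaussian benchmarks and heteroscedastic mixtures.

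Their test based on the empirical mean can be used with other benchmarks, but the Euclidean norm is then no longer the right measure of the signal. The intrinsic measure is the Hellinger distance $h$, given by
$$h^2(p,q)=1-A(p,q),\qquad A(p,q)=\int\sqrt{pq},$$
since about $h^{-2}(p,q)$ observations are needed to separate two known densities. For the Gaussian benchmark, $h^2(g,g_\mu)=1-e^{-\|\mu\|^2/8}$. For a product of standard exponential densities, $h^2(g,g_\mu)=1-e^{-\|\mu\|_1/2}$, which exceeds $\|\mu\|^2$ by a factor of order $d$ at $\mu=(1/d,\dots,1/d)$. The question is thus whether $\varepsilon h(g,g_\theta)\gtrsim d^{1/4}/\sqrt n$ allows detection beyond the Gaussian case.

The usual methods do not answer it, even for $\varepsilon=1$. Covering arguments \cite{LC,Bir} need no smoothness, but they require $nh^2\gtrsim d$ instead of $nh^2\gtrsim\sqrt d$. Chi-squared statistics \cite{Bar,IS} gain the square root when the model is close to a linear one. Log-concave location models can have infinite Fisher information and non-Gaussian limit experiments \cite{IH}. Recent finite-sample results on general location families \cite{GLP,CV} concern estimation.

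We answer the question for the class $\mathcal L_d$ of all log-concave densities on $\R^d$. Two families of alternatives are considered:
$$\F[\rho]=\{f_{(\varepsilon,\theta)};\ \varepsilon\, h(g,g_\theta)\ge\rho\},\qquad
\G[\rho]=\{f_{(\varepsilon,\mu)};\ h(g,f_{(\varepsilon,\mu)})\ge\rho\}.$$
The first one extends the setting of \cite{LMM}, and is our main object. The second one also covers the sparse regime $\varepsilon\ll1/\sqrt n$. The minimax risk of a class $\Q$ of alternatives is
$$R_n(\Q)=\inf_\Psi\Big\{\E_g[\Psi]+\sup_{f\in\Q}\E_f[1-\Psi]\Big\},$$
where $\Psi$ ranges over the tests, possibly randomized, based on $n$ observations. The separation rate at risk $\delta$ is $\underline\rho(\F,g,\delta)=\inf\{\rho>0;\ R_n(\F[\rho])\le\delta\}$, and likewise for $\G$.

\begin{thm}\label{thm:main}
There exist universal constants $c,C>0$ with the following properties.

(i) Let $n,d\ge1$, $\delta\in\,]0,1/3]$ and
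\begin{equation}\label{eq:u}
u=\ln(1/\delta)+\ln\ln\big(e+n/\sqrt d\big).
\end{equation}
Then
$$c\,\min\Big(1,\frac{\sqrt{du}+u}{n}\Big)\ \le\ \sup_{g\in\mathcal L_d}\underline\rho(\F,g,\delta)^2\ \le\ C\,\min\Big(1,\frac{\sqrt{du}+u}{n}\Big).$$
If $\varepsilon$ is known up to a factor $2$, the upper bound holds with $u=\ln(1/\delta)$.

(ii) If $d\ge3$ and $n\ge d^{C}$, then
$$c\,\frac{d\ln n}{n}\ \le\ \sup_{g\in\mathcal L_d}\underline\rho(\G,g,1/3)^2\ \le\ C\,\frac{d\ln n}{n}.$$
\end{thm}

For a given proportion, the rate $d^{1/4}/\sqrt n$ is therefore attainable for every log-concave benchmark, and heteroscedasticity costs only a constant. Not knowing $\varepsilon$ costs an iterated logarithm in the worst case, whereas it is free in the Gaussian setting of \cite{LMM}. Part (ii) shows that the normalization matters: the gain from $d$ to $\sqrt d$ disappears if the separation is measured on the mixture itself.

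The upper bound in (i) comes from two results of independent interest. Theorem~\ref{thm:pure} gives an explicit test for $\varepsilon=1$. Theorem~\ref{thm:dil} transfers any detection result from $\varepsilon=1$ to any proportion, with no assumption on the benchmark or on the contaminants. To our knowledge, both are new.

Section~\ref{s:lb} states the lower bounds and Section~\ref{s:ub} the upper bounds. Their scope is discussed in Section~\ref{s:disc}. The proofs occupy Sections~\ref{s:plb} and~\ref{s:pub}, and Appendix~\ref{s:app} collects the classical facts that we use.

Throughout, $c$ and $C$ are positive universal constants whose values may change. Priors have finite support unless stated otherwise. For a prior $\pi$ on a class $\Q$, we set
$$A_n(\pi)=A\Big(g^{\otimes n},\sum_q\pi_q\,q^{\otimes n}\Big),\qquad A_n(\Q)=\sup_\pi A_n(\pi).$$
These quantities are nonincreasing in $n$, and $A_0(\pi)=1$. An empty class has risk $0$. We denote by $n^*(\Q)$ the smallest $n$ such that $R_n(\Q)\le1/3$. When $q$ and $q'$ vanish on $\{g=0\}$, we put $K(q,q')=\int qq'/g-1$. Finally, $\mathcal B(n,\lambda)$ is the binomial distribution and $\Phi$ the standard Gaussian distribution function.

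\section{Lower bounds}\label{s:lb}

\subsection{Lower bound for the alternative class $\F[\rho]$}

A single benchmark is least favourable, up to constants, for all $n$ and $\delta$.

\begin{thm}\label{thm:lb1}
Let $g(x)=\prod_{j\le d}e^{-x_j}\un_{\{x_j\ge0\}}$, let $\delta\in\,]0,1/3]$, and define $u$ by \eqref{eq:u}. Then
$$\underline\rho(\F,g,\delta)^2\ge\frac1{3000}\min\Big(1,\frac{\max(\sqrt{du},u)}{n}\Big).$$
\end{thm}

Only shifts are used in the proof. A positive shift creates a deficit of observations near some faces of the orthant. Narrow and deep deficits are nearly uncorrelated with wide and shallow ones, which produces the iterated logarithm, as in adaptive nonparametric testing \cite{Spo}.

\subsection{Lower bound for the alternative class $\G[\rho]$}

We shall see in \eqref{eq:ratio} that $h(g,f_{(\varepsilon,\mu)})\ge\varepsilon h(g,g_\mu)/2$. One could hope that the rate obtained for $\F[\rho]$ also holds for this larger distance. It does not.

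\begin{thm}\label{thm:lb2}
If $d\ge3$ and $n\ge d^C$, there exists $g\in\mathcal L_d$, depending on $n$, such that $\underline\rho(\G,g,1/3)^2\ge c\,d\ln(n)/n$.
\end{thm}

\section{Upper bounds}\label{s:ub}

\subsection{A testing procedure for $\varepsilon=1$}

Consider first the case of shifts, with $m$ observations. For $t\in\,]0,1/2[$, define $W_t$ by
\begin{equation}\label{eq:W}
\frac1{W_t}=\frac{\int_{\R^d}L_\mu\,d\mu}{\int_{\R^d}L_\mu^{1-t}\,d\mu},\qquad L_\mu=\prod_{i=1}^m\frac{g(X_i-\mu)}{g(X_i)},
\end{equation}
with $W_t=0$ if some $g(X_i)$ vanishes. The ratio in \eqref{eq:W} is a fractional Bayes factor in the sense of \cite{OH}. Set
$$\kappa(t)=(1-2t)\ln(1-2t)-2(1-t)\ln(1-t)=\sum_{k\ge2}\frac{2^k-2}{k(k-1)}\,t^k.$$
Then $\kappa(t)\sim t^2$ as $t\to0$, and $\kappa(t)\le4\kappa(1/2)t^2\le3t^2$.

\begin{thm}\label{thm:pure}
Let $g\in\mathcal L_d$ and $t\in\,]0,1/2[$. Consider one of the two following cases:
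\begin{itemize}
\item[(a)] $\theta$ ranges over the shifts, $m\ge1$ and $D=d$;
\item[(b)] $\theta$ ranges over all the pairs $(\mu,\sigma)$, $m\ge8$ and $D=4d$.
\end{itemize}
There exists a statistic $W_t\ge0$, given by \eqref{eq:W} in case (a), such that for every $\theta$,
\begin{equation}\label{eq:Wbound}
\E_g[1/W_t]=1,\qquad \E_{g_\theta}[W_t]\le e^{D\kappa(t)}A(g,g_\theta)^{2tm}.
\end{equation}
Consequently, for $b>0$, the class $\Q=\{g_\theta;\ A(g,g_\theta)\le e^{-b}\}$ satisfies
\begin{equation}\label{eq:pure}
R_m(\Q)\le A_m(\Q)\le\exp\big(D\kappa(t)/2-tmb\big).
\end{equation}
\end{thm}

By Markov's inequality, the test $\un_{\{W_t\le\alpha\}}$ has level $\alpha$, and its second kind error on $\Q$ is at most $\alpha^{-1}e^{D\kappa(t)-2tmb}$.

In case (a), take $mb=x\sqrt d$ and $t=x/\sqrt d$, with $x$ fixed and $d\to\infty$. The risk is then at most $e^{-x^2/2}+o(1)$, uniformly in $g$ and $m$. \emph{The constant $1/2$ in this exponent is optimal.} To see this, take the exponential benchmark and $v=1+2x'/\sqrt d$ with $x'>x$. Draw the $m\mu_j$ independently, equal to $0$ with probability $1/v$ and exponential with mean $v$ otherwise. Then $m\|\mu\|_1/(2\sqrt d)\to x'$ in probability, so $g_\mu\in\Q$ with probability tending to one. The sufficient statistics $m\min_iX_{ij}$ are independent and exponential, with mean $1$ under $H_0$ and mean $v$ under this prior, as one checks on Laplace transforms. By the central limit theorem, $\liminf R_m(\Q)\ge2\Phi(-x')$.

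\subsection{From $\varepsilon=1$ to any proportion, for any benchmark}

In this subsection, $g$ is any density on any $\sigma$-finite measure space, and $\Q$ is any nonempty class of densities. For $\varepsilon\in\,]0,1]$, let
$$\Q^{\varepsilon}=\{(1-\varepsilon')g+\varepsilon' q;\ q\in\Q,\ \varepsilon\le\varepsilon'\le1\}.$$

\begin{thm}\label{thm:dil}
If $M\sim\mathcal B(n,\varepsilon^2/4)$, then
$$R_n(\Q^\varepsilon)\le2\,\E\big[A_M(\Q)\big].$$
In particular, $n^*(\Q^\varepsilon)\le C\,n^*(\Q)/\varepsilon^2$.
\end{thm}

Thus $n$ observations from the mixture are always worth about $n\varepsilon^2$ observations from the contaminant. This is classical when $\Q$ is a singleton or a convex set. Here the size and the shape of $\Q$ play no role.

The proof replaces the observations one at a time by partially erased ones. Comparisons with an erasure channel were used in \cite{Sam,PW} to bound from above the information that survives noise. We use the same device in the opposite direction, for the Hellinger affinity. The passage from $\varepsilon$ to all $\varepsilon'\ge\varepsilon$ is a maximal inequality in the spirit of \cite{Rot}.

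When the likelihood ratios are bounded, the comparison can be reversed. This gives, as a by-product, the rate for each individual benchmark. Define
$$\tau^*(\Q)=\sup\Big\{\tau\ge0;\ \sum_{q,q'}\pi_q\pi_{q'}\,e^{\tau K(q,q')}\le2\ \text{ for some prior $\pi$ on }\Q\Big\}.$$

\begin{thm}\label{thm:bounded}
If $q\le\Lambda g$ for all $q\in\Q$, then for every $\varepsilon\in\,]0,1]$,
$$\tau^*(\Q)\le\varepsilon^2\,n^*(\Q^\varepsilon)\le C\Lambda\,\tau^*(\Q).$$
\end{thm}

The left inequality is the second moment method, used in \cite{LMM}. The right one says that this method loses at most a factor $C\Lambda$, whatever the class. For Gaussian shift experiments, such a converse appears in \cite[Theorem 2]{Blocks}; see also \cite{APV}. Our proof reduces to that case, and then borrows from \cite{Blocks} the idea of halving the signal and reweighting the prior.

\subsection{Upper bound for the alternative class $\F[\rho]$}

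Theorems~\ref{thm:pure} and~\ref{thm:dil} combine as follows.

\begin{thm}\label{thm:ub1}
Let $g\in\mathcal L_d$, $\varepsilon,r\in\,]0,1]$ and $\Q_r=\{g_\theta;\ h(g,g_\theta)\ge r\}$. With $\Gamma=n\varepsilon^2r^2$,
\begin{equation}\label{eq:ub1}
R_n(\Q_r^\varepsilon)\le110\exp\Big(-\frac1{700}\min\Big(\Gamma,\frac{\Gamma^2}d\Big)\Big).
\end{equation}
Moreover, for $\delta\in\,]0,1/3]$ and $u$ as in \eqref{eq:u}, $R_n(\F[\rho])\le\delta$ whenever $n\rho^2\ge C(\sqrt{du}+u)$.
\end{thm}

Since $\F[\rho]$ is empty for $\rho>1$, Theorems~\ref{thm:lb1} and~\ref{thm:ub1} give part (i) of Theorem~\ref{thm:main}.

\subsection{Upper bound for the alternative class $\G[\rho]$}

\begin{thm}\label{thm:ub2}
For all $g\in\mathcal L_d$ and $n\ge2$, we have $\underline\rho(\G,g,1/3)^2\le C\,d\ln(n)/n$.
\end{thm}

This is a standard covering argument, in which Theorem~\ref{thm:pure} handles the unbounded shifts. Together with Theorem~\ref{thm:lb2}, it gives part (ii) of Theorem~\ref{thm:main}.

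\section{Discussion}\label{s:disc}

The rates of Theorem~\ref{thm:main} are worst-case rates over $\mathcal L_d$, and some benchmarks are easier. If $g$ is uniform on a convex body, then $g_\mu$ puts mass $h^2(g,g_\mu)$ outside this body, so shifts are detected at a dimension-free rate. Theorem~\ref{thm:bounded} gives the individual rate only under bounded likelihood ratios.

Some assumption on $g$ is necessary, even for $d=1$ and $\varepsilon=1$. Take distinct odd primes $p_1,\dots,p_J$ with product $P$, a large integer $T$, and
$$g(x)\propto\un_{[0,TP[}(x)\prod_{j\le J}\Big(1+\tfrac12\cos\big(2\pi\lfloor x\rfloor/p_j\big)\Big).$$
Let $\mu_j\in\{0,\dots,P-1\}$ be congruent to $(p_j-1)/2$ modulo $p_j$ and to $0$ modulo the other primes. In total variation, $g_{\mu_j}$ is within $1/T$ of the cyclic shift $q_j$ of $g$. These cyclic shifts satisfy $h(g,q_j)\ge c$, $K(q_j,q_j)\le2$, and $K(q_j,q_k)=0$ for $j\ne k$. By Lemma~\ref{lem:chi}, detection needs at least $c\ln J$ observations, and $J$ is arbitrary.

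Two limitations remain. The test \eqref{eq:W} is explicit, but for $\varepsilon<1$ our test comes from the minimax theorem, and we do not know whether it can be computed in polynomial time. Also, the reduction needs a simple null hypothesis, so an unknown benchmark is not covered.

\section{Proof of Theorems~\ref{thm:lb1} and~\ref{thm:lb2}}\label{s:plb}

Both proofs construct a prior and apply Lemma~\ref{lem:chi}. A prime denotes an independent copy.

\subsection{Proof of Theorem~\ref{thm:lb1}}

For $\mu,\mu'\in[0,\infty[^d$, direct integration gives
$$A(g,g_\mu)=e^{-\|\mu\|_1/2},\qquad K(g_\mu,g_{\mu'})=\exp\Big(\sum_j\min(\mu_j,\mu'_j)\Big)-1.$$
Note that $u\ge1$. Let $c_0=10^{-3}$ and
$$\gamma=c_0\min\big(n,\max(\sqrt{du},u)\big),\qquad s=\min\big(d,\lceil\sqrt{du}\,\rceil\big),\qquad J=1+\lfloor\log_4(n/\gamma)\rfloor.$$
Draw $k$ uniformly in $\{0,\dots,J-1\}$ and, independently, a uniform subset $S\subset\{1,\dots,d\}$ of size $s$. Put
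$$\varepsilon=2^{-k},\qquad\mu=\frac{4^k\gamma}{ns}\,\un_S.$$
Then $\|\mu\|_1\le1$, so that $\varepsilon^2h^2(g,g_\mu)\ge\varepsilon^2\|\mu\|_1/3=\gamma/(3n)$.

Write $\zeta=2^{-|k-k'|}$. Since $e^x-1\le2x$ on $[0,1]$,
$$n\varepsilon\varepsilon'K(g_\mu,g_{\mu'})\le2\gamma\zeta\,|S\cap S'|/s.$$
If $u\ge d$, the right-hand side is at most $2c_0u\zeta$. If $u<d$, then $\gamma\le c_0s$ and $s^2\le4du$. The comparison between sampling without and with replacement \cite[Theorem 4]{Hoe} then yields
$$\E\big[e^{2c_0\zeta|S\cap S'|}\,\big|\,\zeta\big]\le\exp\Big(\frac{s^2}d\big(e^{2c_0\zeta}-1\big)\Big)\le e^{16c_0u\zeta}.$$
By convexity, $e^{xu/2}\le1+xe^{u/2}$ for $x\in[0,1]$. As $\E[\zeta]\le3/J$, we obtain in both cases
$$\E\exp\big(n\varepsilon\varepsilon'K(g_\mu,g_{\mu'})\big)\le1+96c_0\,e^{u/2}/J.$$

It remains to compare $J$ and $u$. We have $n/\gamma\le4^J$ and $\gamma/\sqrt d\le u$, hence
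$$\delta e^u=\ln(e+n/\sqrt d)\le J\ln4+\ln(e+u)\le3Je^{u/2}.$$
Thus $e^{u/2}/J\le3/\delta$. By Lemma~\ref{lem:chi}, the risk is at least $(2+0.288/\delta)^{-1}$, which exceeds $\delta$ because $\delta\le1/3$. Therefore $\underline\rho(\F,g,\delta)^2\ge\gamma/(3n)$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:lb2}}

Let $N=\lfloor n^{1/70}\rfloor$. If $C$ is large enough, the assumptions ensure that $N\ge d^3$ and that $N$ exceeds any prescribed constant.

\emph{A benchmark on $\R^3$.} Set
$$a=N^{-23},\qquad\eta=a\big(1-\cos(2\pi/N)\big),\qquad\beta=10\ln(N)/\eta,$$
so that $16a/N^2\le\eta\le a/2$. Let $e_1,\dots,e_N$ be the vertices of a regular polygon inscribed in the unit circle. For $x=(z,y)\in\R^2\times\R$, define
$$\ell_j(x)=\langle e_j,z\rangle-y,\qquad w(x)=\max_j\ell_j(x),\qquad g^\circ(x)\propto\exp\big(-y-\beta w(x)_+\big).$$
Substituting $y=\max_j\langle e_j,z\rangle-w$, we see that $g^\circ$ is a well-defined log-concave density, under which $w$ has density $(1-1/\beta)e^{w-\beta w_+}$.

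Consider the shifts $\nu_j=a\,(e_j,\cos(2\pi/N))$. They satisfy $\ell_j(\nu_j)=\eta$ and $\ell_i(\nu_j)\le0$ for $i\ne j$. Let $P_0$ and $P_j$ be the distributions with densities $g^\circ$ and $g^\circ(\cdot-\nu_j)$, and let $L_j=dP_j/dP_0$. Then
$$L_j(x)\le\exp\big(a+\beta[w(x)_+-w(x-\nu_j)_+]\big).$$
Hence $L_j\le e^{a+\beta\eta}\le2N^{10}$ everywhere, and $L_j\le e^a$ outside
$$U_j=\{\ell_j>0\ \text{ and }\ \ell_j>\ell_i\text{ for all }i\ne j\}.$$
The sets $U_j$ are disjoint, and $P_j(U_j)\le P_0(w>-\eta)\le\eta+1/\beta\le a$. Splitting the integrals over $U_j$ and its complement, we get for $i\ne j$
\begin{equation}\label{eq:block}
\int L_iL_j\,dP_0\le1+3a,\qquad\chi:=\int L_j^2\,dP_0-1\le3N^{10}a,\qquad\int L_j^3\,dP_0\le1+5N^{20}a.
\end{equation}
By symmetry, $\chi$ does not depend on $j$. To bound it from below, let $O=\{w>\eta/2\}$. Then
$$P_0(O)=\beta^{-1}e^{-(\beta-1)\eta/2}\le\frac{\eta}{N^{5}},\qquad P_j(O)\ge P_0\Big(\ell_j>-\frac\eta2\Big)\ge\frac1NP_0\Big(w>-\frac\eta2\Big)\ge\frac\eta{3N}.$$
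The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:chilow}
\chi\ge\frac{(P_j(O)-P_0(O))^2}{P_0(O)}\ge\frac{\eta N^3}{16}\ge aN.
\end{equation}

\emph{The prior.} Let $k=\lfloor d/3\rfloor\le N^{1/3}$. Take for $g$ the product of $k$ copies of $g^\circ$ and of $d-3k$ standard Gaussian densities. Take $\mu=(\nu_{j_1},\dots,\nu_{j_k},0)$ with independent uniform indices, and define $\varepsilon$ by $n\varepsilon^2\chi=\frac14\ln N$. By \eqref{eq:chilow}, $n\chi^3\ge N^4$, so $\varepsilon\le\chi\le1$.

Put $\xi=g_\mu/g-1$. Then $\E_g[\xi^2]\ge k\chi$, and $\E_g[\xi^3]\le(1+5N^{-3})^k\le2$ by \eqref{eq:block}. In particular $\varepsilon\E_g[\xi^3]\le2\E_g[\xi^2]$. Using the Cauchy--Schwarz inequality again,
$$h^2(g,f_{(\varepsilon,\mu)})\ge\frac14\E_g\Big[\frac{\varepsilon^2\xi^2}{2+\varepsilon\xi}\Big]\ge\frac{\varepsilon^2}4\,\frac{\E_g[\xi^2]^2}{2\E_g[\xi^2]+\varepsilon\E_g[\xi^3]}\ge\frac{\varepsilon^2k\chi}{16}=\frac{k\ln N}{64n}.$$

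Let $M\sim\mathcal B(k,1/N)$ count the blocks on which $\mu$ and $\mu'$ agree. By \eqref{eq:block}, $K(g_\mu,g_{\mu'})\le e^{3ak+\chi M}-1\le6ak+2\chi M$. Together with \eqref{eq:chilow}, this gives
$$\E\exp\big(n\varepsilon^2K(g_\mu,g_{\mu'})\big)\le\exp\Big(\frac{3k\ln N}{2N}\Big)\big(1+N^{-1/2}\big)^k<2.$$
By Lemma~\ref{lem:chi}, the risk exceeds $1/3$. Since $k\ln N\ge c\,d\ln n$, the theorem follows. \hfill$\Box$

\section{Proof of Theorems~\ref{thm:pure} to~\ref{thm:ub2}}\label{s:pub}

\subsection{Proof of Theorem~\ref{thm:pure}}

We condition on the configuration of the sample, as in \cite{Pit}. We then use a concavity property that underlies the concentration of the information content of log-concave distributions \cite{BM,FMW}.

\emph{Step 1: conditioning.} In case (a), write $x_i=y+\omega_i$ with $\omega_1=0$, and let $\nu(dy)=dy$. The null density of $(y,\omega)$ is $e^{-V_\omega(y)}$, where $V_\omega$ is convex with values in $]-\infty,+\infty]$.

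In case (b), write the $j$th column of the data as
$$(x_{1j},\dots,x_{mj})=y_j(1,\dots,1)+a_j\omega_j,$$
where $a_j>0$ and $\omega_j$ is a unit vector orthogonal to $(1,\dots,1)$. Lebesgue measure becomes $\prod_ja_j^{m-2}\,dy\,da\,d\omega$, where $d\omega$ is a multiple of the uniform measure. Let $\nu(dy,da)=\prod_ja_j^{-2}\,dy\,da$. The null density with respect to $\nu\otimes d\omega$ is $\prod_ja_j^m\,e^{-V_\omega(y,a)}$, again with $V_\omega$ convex.

In both cases, the transformation associated with $\theta$ leaves $\omega$ unchanged and preserves $\nu$: it acts by $y\mapsto y+\mu$, or by $(y_j,a_j)\mapsto(\mu_j+\sigma_jy_j,\sigma_ja_j)$. Hence $\omega$ has the same distribution under $g$ and under $g_\theta$. Moreover, the conditional $\nu$-densities $p$ and $p_\theta$ given $\omega$ satisfy
$$z(s):=\int p^s\,d\nu=\int p_\theta^s\,d\nu,\qquad s\ge1/2.$$
These integrals are finite by Lemma~\ref{lem:lc}.

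\emph{Step 2: the function $s\mapsto s^Dz(s)$ is log-concave on $[1/2,\infty[$.} The normalizing constant of $p$ adds a linear term to $\ln z$, so we ignore it. In case (a), following \cite{FMW},
$$s^dz(s)=\int e^{-sV_\omega(y/s)}\,dy.$$
The map $(s,y)\mapsto sV_\omega(y/s)$ is convex, and Lemma~\ref{lem:lc} gives the claim.

In case (b), put $r=ms-2>0$. The change of variables $(y,a)\to(y,a)/s$ gives
$$z(s)=\big(r^rs^{-ms}\big)^d\int\prod_{j\le d}\Big(\frac{a_j}r\Big)^r\,e^{-sV_\omega(y/s,\,a/s)}\,dy\,da.$$
The integrand is log-concave in $(s,y,a)$, because $(r,a_j)\mapsto r\ln(a_j/r)$ is concave. So the integral is log-concave in $s$. As $ms\ge4$,
$$\frac{d^2}{ds^2}\big(r\ln r-ms\ln s\big)=\frac{2m}{s(ms-2)}\le\frac4{s^2}.$$
Thus $s^{4d}(r^rs^{-ms})^d$ is log-concave too, which proves the claim.

Let $s_1=1-t$ and $s_2=(1-t)/(1-2t)$. Their barycenter with weights $1$ and $1-2t$ is $1$, and $z(1)=1$. Consequently,
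\begin{equation}\label{eq:z}
z(s_1)\,z(s_2)^{1-2t}\le\big(s_1s_2^{1-2t}\big)^{-D}=e^{D\kappa(t)}.
\end{equation}

\emph{Step 3: the statistic.} Let $W_t=z(s_1)\,p^t$, evaluated at the sample. In case (a), this is \eqref{eq:W}. We have $\E_g[1/W_t\,|\,\omega]=z(s_1)^{-1}\int p^{1-t}d\nu=1$. By H\"older's inequality and \eqref{eq:z},
\begin{align*}
\E_{g_\theta}[W_t\,|\,\omega]=z(s_1)\int\big(\sqrt{pp_\theta}\big)^{2t}p_\theta^{1-t}\,d\nu
&\le z(s_1)\,A(p,p_\theta)^{2t}\,z(s_2)^{1-2t}\\
&\le e^{D\kappa(t)}A(p,p_\theta)^{2t}.
\end{align*}
The expectation of $A(p,p_\theta)$ over $\omega$ is $A(g^{\otimes m},g_\theta^{\otimes m})=A(g,g_\theta)^m$. Jensen's inequality then gives \eqref{eq:Wbound}.

Finally, for any prior $\pi$ on $\Q$, the Cauchy--Schwarz inequality yields
$$A_m(\pi)^2\le\E_g[1/W_t]\sum_q\pi_q\E_q[W_t]\le e^{D\kappa(t)-2tmb}.$$
With Lemma~\ref{lem:minimax}, this proves \eqref{eq:pure}. \hfill$\Box$

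\subsection{Proof of Theorem~\ref{thm:dil}}

The key point is that a comparison between two models for one observation extends to any sample size, provided that it holds for all priors.

\begin{lem}\label{lem:comp}
Let $I$ be a finite set. Let $p,(p_i)_{i\in I}$ and $\tilde p,(\tilde p_i)_{i\in I}$ be two families of densities, possibly on different spaces. Assume that
\begin{equation}\label{eq:one}
A\Big(p,\sum_iw_ip_i\Big)\le A\Big(\tilde p,\sum_iw_i\tilde p_i\Big)
\end{equation}
for every probability vector $w$. Then, for every $n$ and every probability vector $\pi$,
$$A\Big(p^{\otimes n},\sum_i\pi_ip_i^{\otimes n}\Big)\le A\Big(\tilde p^{\otimes n},\sum_i\pi_i\tilde p_i^{\otimes n}\Big).$$
\end{lem}

\begin{proof}
Both sides of \eqref{eq:one} are homogeneous of degree $1/2$ in $w$, so \eqref{eq:one} holds for all nonnegative weights. Let $\varphi,(\varphi_i)_{i\in I}$ be densities on a third space. Apply \eqref{eq:one} with $w_i=\pi_i\varphi_i(y)$, multiply by $\sqrt{\varphi(y)}$ and integrate in $y$. This gives
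$$A\Big(p\otimes\varphi,\sum_i\pi_i\,p_i\otimes\varphi_i\Big)\le A\Big(\tilde p\otimes\varphi,\sum_i\pi_i\,\tilde p_i\otimes\varphi_i\Big).$$
Use this successively for $k=1,\dots,n$, with $\varphi=p^{\otimes(n-k)}\otimes\tilde p^{\otimes(k-1)}$ and $\varphi_i=p_i^{\otimes(n-k)}\otimes\tilde p_i^{\otimes(k-1)}$.
\end{proof}

\emph{Step 1: a fixed proportion.} For a density $q$, write $q^\varepsilon=(1-\varepsilon)g+\varepsilon q$. Wherever $g+q>0$,
$$\sqrt{q^\varepsilon}-\sqrt g=\varepsilon\,\frac{\sqrt q+\sqrt g}{\sqrt{q^\varepsilon}+\sqrt g}\,\big(\sqrt q-\sqrt g\big).$$
The fraction is at least $1/2$, and it is at most $2\sqrt\Lambda$ if $q\le\Lambda g$. Therefore
\begin{equation}\label{eq:ratio}
h^2(g,q^\varepsilon)\ge\frac{\varepsilon^2}4h^2(g,q),\qquad\text{and}\qquad h^2(g,q^\varepsilon)\le4\Lambda\varepsilon^2h^2(g,q)\ \text{ if }q\le\Lambda g.
\end{equation}

For $\lambda\in[0,1]$, let $\mathcal E_\lambda q$ be the distribution of a variable that is drawn from $q$ with probability $\lambda$, and equals a new symbol $*$ otherwise. Then $h^2(\mathcal E_\lambda g,\mathcal E_\lambda q)=\lambda h^2(g,q)$. Summing over the positions of the symbols $*$, we also have
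\begin{equation}\label{eq:erase}
A\Big((\mathcal E_\lambda g)^{\otimes n},\sum_q\pi_q(\mathcal E_\lambda q)^{\otimes n}\Big)=\E[A_M(\pi)],\qquad M\sim\mathcal B(n,\lambda).
\end{equation}

Both maps $q\mapsto q^\varepsilon$ and $q\mapsto\mathcal E_\lambda q$ are affine. So \eqref{eq:ratio}, applied to mixtures of elements of $\Q$, shows that \eqref{eq:one} holds for the families $g,(q^\varepsilon)$ and $\mathcal E_\lambda g,(\mathcal E_\lambda q)$ with $\lambda=\varepsilon^2/4$. Lemma~\ref{lem:comp}, identity \eqref{eq:erase} and Lemma~\ref{lem:minimax} give
\begin{equation}\label{eq:fixed}
R_n\big(\{q^\varepsilon;\ q\in\Q\}\big)\le\E[A_M(\Q)].
\end{equation}

\emph{Step 2: larger proportions.} Let $\Psi$ be a test of $g$ against $\{q^\varepsilon;\ q\in\Q\}$, with first kind error $\alpha$ and maximal second kind error $\beta$. Averaging over permutations, we may assume that $\Psi$ is symmetric. For $0\le k\le n$, define
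$$\Psi_k=\int\Psi(X_1,\dots,X_k,y)\,g^{\otimes(n-k)}(y)\,dy,\qquad\Psi^*=\un_{\{\max_k\Psi_k\ge1/2\}}.$$
Under $H_0$, $(\Psi_k)$ is a nonnegative martingale with mean $\alpha$. By Doob's inequality, $\E_g[\Psi^*]\le2\alpha$.

Let $f=q^{\varepsilon'}$ with $\varepsilon'\ge\varepsilon$, and let $v=\varepsilon/\varepsilon'$. Then $q^\varepsilon=(1-v)g+vf$, so that
$$\beta\ge\E_{q^\varepsilon}[1-\Psi]=\sum_{k=0}^n\binom nkv^k(1-v)^{n-k}\,\E_f[1-\Psi_k]\ge\frac12\P_f(\Psi^*=0).$$
Hence $R_n(\Q^\varepsilon)\le2(\alpha+\beta)$. Together with \eqref{eq:fixed}, this proves the first assertion.

\emph{Step 3: sample size.} Let $m=n^*(\Q)$, assumed finite. A majority vote over a universal number $k_0$ of subsamples gives $R_{k_0m}(\Q)\le1/288$. By Lemma~\ref{lem:minimax}, $A_{k_0m}(\Q)\le1/12$. If $n\varepsilon^2\ge Cm$, Chebyshev's inequality gives $\P(M<k_0m)\le1/12$, and then $R_n(\Q^\varepsilon)\le1/3$. \hfill$\Box$

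\subsection{Proof of Theorem~\ref{thm:bounded}}

If $n\varepsilon^2<\tau^*(\Q)$, Jensen's inequality provides a prior such that $\E\exp(n\varepsilon^2K(q,q'))<2$. Lemma~\ref{lem:chi} then gives $R_n(\Q^\varepsilon)>1/3$, which proves the left inequality.

For the right one, Theorem~\ref{thm:dil} shows that it is enough to prove $n^*(\Q)\le C\Lambda\tau^*(\Q)$. Let $m\le n^*(\Q)$ be a positive integer. By Lemma~\ref{lem:minimax}, some prior $\pi$ satisfies $A_{m-1}(\pi)>1/3$.

\emph{Reduction to Gaussian shifts.} Put $\tau=m/(8\Lambda)$ and, for small $\eta>0$, $n=\lfloor\tau/\eta^2\rfloor$. Apply Lemma~\ref{lem:comp} with the roles of the two families exchanged, using the second part of \eqref{eq:ratio}. With $M\sim\mathcal B(n,4\Lambda\eta^2)$, we have $\E[M]\le m/2$ and
$$A\Big(g^{\otimes n},\sum_q\pi_q(q^\eta)^{\otimes n}\Big)\ge\E[A_M(\pi)]\ge\frac13\P(M\le m-1)\ge\frac16.$$
Choose vectors $v_q$ in a Euclidean space, for $q$ in the support of $\pi$, such that $\langle v_q,v_{q'}\rangle=\tau K(q,q')$. Let $Z$ be a standard Gaussian vector of this space, and set
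$$\Xi_s(z)=\sum_q\pi_q\exp\big(s\langle v_q,z\rangle-s^2\|v_q\|^2/2\big).$$
The functions $q/g-1$ are bounded and finitely many. By the central limit theorem, the likelihood ratio $\sum_q\pi_q\prod_{i\le n}(q^\eta/g)(X_i)$ converges in distribution to $\Xi_1(Z)$ under $H_0$, as $\eta\to0$. Its square root is bounded in $L^2$, so $\E\sqrt{\Xi_1(Z)}\ge1/6$. By \eqref{eq:minA}, every test of $Z$ against $Z+v_q$, with $q\sim\pi$, has a sum of errors at least $1/72$.

\emph{The Gaussian case.} The set $\mathcal C=\{\Xi_{1/2}\le144\}$ is convex, and $\P(Z\notin\mathcal C)\le1/144$. With $w_q=\P(Z+v_q\in\mathcal C)^{1/2}$, it follows that $\sum_q\pi_qw_q\ge\sum_q\pi_qw_q^2\ge1/144$. By Lemma~\ref{lem:lc}, $v\mapsto\P(Z+v\in\mathcal C)$ is log-concave. Thus
\begin{align*}
144\ge\E\big[\Xi_{1/2}(Z)^2\un_{\mathcal C}(Z)\big]&=\sum_{q,q'}\pi_q\pi_{q'}\,e^{\tau K(q,q')/4}\,\P\Big(Z+\frac{v_q+v_{q'}}2\in\mathcal C\Big)\\
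&\ge\sum_{q,q'}\pi_qw_q\,\pi_{q'}w_{q'}\,e^{\tau K(q,q')/4}.
\end{align*}
Under the prior proportional to $\pi_qw_q$, we get $\E e^{\tau K(q,q')/4}\le144^3<2^{22}$. Jensen's inequality gives $\tau^*(\Q)\ge\tau/88$, that is, $m\le704\Lambda\tau^*(\Q)$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:ub1}}

Every $g_\theta\in\Q_r$ satisfies $A(g,g_\theta)\le e^{-r^2}$. Case (b) of Theorem~\ref{thm:pure} and the bound $\kappa(t)\le3t^2$ give, for all $t\in[0,1/2]$ and $m\ge0$,
$$A_m(\Q_r)\le\exp\big(4+6dt^2-tmr^2\big).$$
Here the term $4$ covers the values $m<8$, and the endpoints in $t$ follow by continuity. We insert this bound in Theorem~\ref{thm:dil}. Since $1-e^{-x}\ge3x/4$ on $[0,1/2]$,
$$R_n(\Q_r^\varepsilon)\le2e^{4+6dt^2}\exp\Big(-\frac{n\varepsilon^2}4\big(1-e^{-tr^2}\big)\Big)\le110\exp\Big(6dt^2-\frac3{16}t\Gamma\Big).$$
For $t=\min(1/2,\Gamma/(64d))$, we have $6dt^2\le3t\Gamma/32$, and \eqref{eq:ub1} follows.

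For the second assertion, we may assume that $n\rho^2=C(\sqrt{du}+u)$ with $C\ge4$, and that $\rho\le1$. If $f_{(\varepsilon,\theta)}\in\F[\rho]$, then $\varepsilon\ge\rho$. So $2^{-j}<\varepsilon\le2^{1-j}$ for some $1\le j\le J:=1+\lfloor\log_2(1/\rho)\rfloor$, and then $h(g,g_\theta)\ge2^{j-1}\rho$. Hence $\F[\rho]$ is covered by $J$ classes to which \eqref{eq:ub1} applies with $\Gamma=n\rho^2/4$.

We have $\min(\Gamma,\Gamma^2/d)\ge Cu/4$. Moreover $\rho^{-2}\le n/\sqrt d$, so $J\le2\ln(e+n/\sqrt d)=2\delta e^u$. By subadditivity of the risk (Lemma~\ref{lem:minimax}),
$$R_n(\F[\rho])\le220\,\delta\,e^{u-Cu/2800}.$$
As $u\ge1$, this is at most $\delta$ for $C$ large enough. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:ub2}}

Let $\rho^2=Cd\ln(n)/n$. We may assume $\rho\le1$, so that $d\le n$. By Lemma~\ref{lem:lc}, the even function $B(\mu)=-\ln A(g,g_\mu)$ is convex. The affinity is continuous in $\mu$ and vanishes at infinity. Hence, with $b=d+2\ln(40n)$, the set $\mathcal C=\{B\le b\}$ is a symmetric convex body.

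\emph{Shifts outside $\mathcal C$.} Use \eqref{eq:Wbound} with $m=1$ and $t=1/4$, and let $O=\{W_{1/4}\le1/(20n)\}$. By Markov's inequality, $O$ has probability at most $1/(20n)$ under $g$, and at least $1-20n\,e^{d/4-b/2}\ge1/2$ under $g_\mu$. Any $f_{(\varepsilon,\mu)}\in\G[\rho]$ has $\varepsilon\ge h^2(g,f_{(\varepsilon,\mu)})\ge\rho^2$. So rejecting when some $X_i$ lies in $O$ has risk at most $1/20+e^{-n\rho^2/2}$.

\emph{Shifts in $\mathcal C$.} By comparing volumes, $\mathcal C$ is covered by $(3nb)^d$ translates of $\mathcal C/(nb)$. If $\mu-\mu'\in\mathcal C/(nb)$, convexity gives
$$h^2(f_{(\varepsilon,\mu)},f_{(\varepsilon,\mu')})\le h^2(g_\mu,g_{\mu'})\le B(\mu-\mu')\le1/n.$$
Also $h^2(f_{(\varepsilon,\mu)},f_{(\varepsilon',\mu)})\le|\varepsilon-\varepsilon'|$. These alternatives are therefore covered by $n(3nb)^d$ Hellinger balls of radius $2/\sqrt n$.

A ball that meets $\G[\rho]$ is a convex set at distance at least $\rho/2$ from $g$. Its risk is at most $(1-\rho^2/4)^n$. This classical bound \cite{LC,Bir} is the case of Lemma~\ref{lem:comp} in which all the $\tilde p_i$ coincide, combined with Lemma~\ref{lem:minimax}. Altogether,
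$$R_n(\G[\rho])\le\frac1{20}+e^{-n\rho^2/2}+n(3nb)^de^{-n\rho^2/4}\le\frac13$$
for $C$ large enough. \hfill$\Box$

\appendix
\section{Properties of minimax risks and of log-concave functions}\label{s:app}

For two densities $p$ and $q$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:minA}
\tfrac12A(p,q)^2\le\int\min(p,q)\le A(p,q).
\end{equation}
The identity in the next lemma is Le Cam's minimax theorem for dominated families; see \cite{Kra}. The bounds follow from \eqref{eq:minA}, and subadditivity follows by taking the maximum of the tests.

\begin{lem}\label{lem:minimax}
For any nonempty class $\Q$ of densities,
$$R_n(\Q)=\sup_\pi\int\min\Big(g^{\otimes n},\sum_q\pi_q\,q^{\otimes n}\Big),$$
where $\pi$ ranges over the finitely supported priors on $\Q$. In particular, $A_n(\Q)^2/2\le R_n(\Q)\le A_n(\Q)$. Moreover, $R_n(\bigcup_j\Q_j)\le\sum_jR_n(\Q_j)$ for finite unions.
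\end{lem}

The following lemma is the second moment method \cite{Bar,IS}.

\begin{lem}\label{lem:chi}
Let $(\varepsilon,q)$ be random, with $q=0$ on $\{g=0\}$ and $(1-\varepsilon)g+\varepsilon q\in\Q$ almost surely. If $(\varepsilon',q')$ is an independent copy, then
$$R_n(\Q)\ge\Big(1+\E\exp\big(n\varepsilon\varepsilon'K(q,q')\big)\Big)^{-1}.$$
\end{lem}

\begin{proof}
Let $L$ be the likelihood ratio averaged over the prior. Then $\E_g[L]=1$ and $\E_g[L^2]=\E[(1+\varepsilon\varepsilon'K(q,q'))^n]$. By Jensen's inequality under the measure $L\,d\P_g$,
$$R_n(\Q)\ge\E_g[\min(1,L)]\ge\E_g\Big[\frac L{1+L}\Big]\ge\frac1{1+\E_g[L^2]}.$$
We conclude with $1+x\le e^x$.
\end{proof}

The first part of the last lemma is Pr\'ekopa's theorem \cite{Pre}. For the second part, see \cite[Lemma 2.2.1]{BGVV}.

\begin{lem}\label{lem:lc}
If $F$ is log-concave on $\R^k\times\R^l$, then $x\mapsto\int F(x,y)\,dy$ is log-concave. For every $g\in\mathcal L_d$, there exist $c_1,c_2>0$ such that $g(x)\le c_1e^{-c_2\|x\|}$ for all $x$.
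\end{lem}

\end{document}
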